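\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\tG}{\widetilde G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\norm}[1]{\lVert #1\rVert}
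\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}

\title{\bf Max Form or Product Form?\\ Undecidability of Bit-Constrained Stochastic Optimization\\ under Stationary Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independent Gaussian gradient noise and $B$ bits per gradient, the standard hard family of
$d$-dimensional quadratics takes $\Theta((\sigma^2d/\eps^2)\max\{1,d/B\})$ rounds to minimize to gap
$\eps^2$. \citet{kim} proved the lower bound and proposed extending it to stationary noise through the
matrix spectral density at frequency zero. We show that \emph{no computable extension is even
approximately tight}. We consider interactive, memoryless encoders and finite-range, vector-valued
Gaussian noise with rational covariances, in the limit $\eps\to0$ and then $d\to\infty$ with $B/d$
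fixed. For every $\eta\in(0,1)$ it is undecidable whether $O(d/\eps^2)$ rounds suffice or
$(d/\eps^2)(d/B)^{1-\eta}$ rounds are necessary, even when the spectral density at zero lies between
$2I$ and $4I$. The exponent is optimal for our instances, all of which can be solved in
$O((d/\eps^2)(d/B))$ rounds. Thus every computable lower bound, and every computable upper bound, is
sometimes off by essentially the whole bit penalty. The proof is a reduction from
$\mathrm{MIP}^*=\mathrm{RE}$. It rests on a dimension-free lemma that replaces arbitrary quantizers by
low-rank linear measurements, and on a matrix scaling that turns such measurements into entangled
strategies.
\end{abstract}

\section{Introduction}

The cost of low-precision gradients is understood when the noise is independent across rounds. For
quadratic objectives and Gaussian noise, \citet{kim} showed that a budget of $B\le d$ bits per round
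multiplies the statistical cost $\sigma^2d/\eps^2$ by $d/B$, and \citet{jgc} gave a matching scheme.
This \emph{product form} is much larger than the elementary \emph{max form}
$\max\{\sigma^2d/\eps^2,d/B\}$, in which the bit budget stops mattering as $\eps\to0$.

Gradient noise is often correlated in time, so one would like a formula for general stationary noise.
Corollary~3 of \citet{kim} proposes one, obtained by water-filling over the eigenvalues of the matrix
spectral density $S$ at frequency zero. We ask how accurate \emph{any} such formula can be, even if it
uses the whole spectrum and unlimited computation. The answer is that it cannot tell the max form from
the product form.

The mechanism is frequency multiplexing. An encoder can modulate many coordinates at different
frequencies, add them, and quantize only the sum. When the decoder demodulates one coordinate, each of
the others contributes its noise at a difference frequency. This is harmless if the spectrum has a
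notch there. A pattern of notches therefore specifies which coordinates may share a measurement. In
high dimension they can share measurements through non-commuting subspaces, and the best arrangement
encodes an entangled strategy for a nonlocal game.

\paragraph{Contributions and their status.} All results concern the oracle and the limits defined in
Section~\ref{sec:setup}. The undecidability of nonlocal games is imported from \citet{mip}. The
following are proved here.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Undecidability with an optimal exponent} (Theorem~\ref{thm:main},
Corollary~\ref{cor:main}). From a Turing machine we compute finitely many noise models. If the machine
halts, one of them obeys the max form. Otherwise all obey the product form, up to a machine-dependent
constant and a power of $\log(d/B)$.
\item \textbf{Linearization} (Lemmas~\ref{lem:linear} and~\ref{lem:reduction}). Separate $B$-bit
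descriptions of many independent Gaussian vectors resolve their sum finely in only $O(B)$ directions,
plus an arbitrarily small fraction of $d$. The number of summands needed does not depend on $d$.
\item \textbf{Rounding with polylogarithmic loss} (Lemma~\ref{lem:sound}). For our notch patterns,
even a polylogarithmic multiplexing gain yields a nearly perfect entangled strategy.
\item \textbf{Achievability} (Proposition~\ref{prop:upper}), with fixed-length messages and unbounded
Gaussian noise. A special case is an explicit noise with $2I\preceq S(0)\preceq4I$ for which
$O(\log d)$ bits per round give the unquantized rate (Remark~\ref{rem:explicit}).
\end{enumerate}

\section{Related Work}

\paragraph{Bit-constrained optimization (closest prior work).} \citet{ratq} study fixed-length
quantization of bounded gradients. \citet{kim} treats Gaussian gradients by combining the Fisher-trace
bound of \citet{bo} with the van Trees inequality \citep{gl}. \citet{jgc} match his bound for
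independent noise without a bounded-range assumption. We keep Kim's encoders and hard family, and also
finish with van Trees. Our Fisher bound must track \emph{which subspaces} the messages resolve, so a
bound on the trace alone is not enough.

\paragraph{Undecidability in information theory.} Known results include the capacity of channels with
memory \citep{epg} and the solvability of network coding \citep{li}. The nearest is a recent preprint
on the capacity of Gaussian networks \citep{gnc}, which also draws on nonlocal games. Those results
concern transmission over a channel or network. Here the communication pattern and the objective are
fixed, only a stationary covariance varies, and the gap is nearly the whole ratio between the max form
and the product form.

\paragraph{Rank problems on graphs.} Low-rank matrices with prescribed zeros underlie the bound of
\citet{haemers} and linear index coding \citep{index}. Our compatibility graph is a variant of the
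construction of \citet{fglss}, whose entangled version is studied by \citet{mrv}.
Lemma~\ref{lem:phi} uses an approximate form of the argument of \citet{flanders} on spaces of low-rank
matrices. The scaling in Lemma~\ref{lem:sound} follows the norm-minimization idea of \citet{kn}.

\paragraph{Linearization.} \citet{hly} show, over finite groups, that protocols for sums of many
inputs yield linear sketches. Lemma~\ref{lem:linear} is a Gaussian statement in that spirit. Its first
two steps use score projections, as in the Fisher-information central limit theorem of \citet{jb}.

\section{Problem Setup}\label{sec:setup}

\paragraph{Conventions.} We write $\norm\cdot$ for the Euclidean or Frobenius norm, $\norm\cdot_1$ for
the trace norm, and $|G|=(G^*G)^{1/2}$. Projections are orthogonal, and information is in nats. $J(X)$
is the Fisher information matrix of the location family generated by $X$. We use
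\begin{align}
J(AX)&\preceq\big(AJ(X)^{-1}A^\top\big)^{-1}&&\text{for surjective }A,\label{eq:zamir}\\
\norm{A^{1/2}-A'^{1/2}}^2&\le\norm{A-A'}_1&&\text{for }A,A'\succeq0,\label{eq:ps}\\
\norm{\log A-\log A'}&\le\norm{\log(A^{-1/2}A'A^{-1/2})}&&\text{for }A,A'\succ0.\label{eq:emi}
\end{align}
See \citet{zamir}, \citet{ps} and \citet[Ch.~6]{bhatia}, respectively. We apply \eqref{eq:zamir} only
to Gaussian-smoothed laws with finite variance.

\begin{definition}[Noise model]
A \emph{noise model} is a centered stationary Gaussian process in some $\R^{d_0}$ with positive
definite spectral density $S$, whose autocovariance matrices are rational and vanish beyond some lag.
It is specified by listing the nonzero ones. For $d$ a multiple of $d_0$, the noise $\xi_t\in\R^d$
consists of $d/d_0$ independent copies. Standard white noise has $S=I$.
\end{definition}

\begin{definition}[$B$-bit oracle]
Let $f_\theta(x)=\frac12\norm{x-\theta}^2$ and let $U$ be a public coin. In round $t$ the optimizer
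picks $x_t=x_t(M_{1:t-1},U)$. The encoder sees $g_t=x_t-\theta-\xi_t$ and sends
$M_t=Q_t(g_t,x_t,M_{1:t-1},U)\in\{0,1\}^B$. The output is $\hat x=\hat x(M_{1:T},U)$. Let
$T^\star(S,d,B,\eps)$ be the least $T$ for which some protocol has $\E f_\theta(\hat x)\le\eps^2$ for
all $\theta\in[-\delta,\delta]^d$, where $\delta^2=4\pi^2\eps^2/d$.
\end{definition}

As in \citet[Lemma~1]{kim}, we may assume that the encoder observes $Y_t=x_t-g_t=\theta+\xi_t$. For a
rational rate $b>0$ define the normalized complexities
\[
\Lambda^-(S,b)=\inf_d\liminf_{\eps\to0}\frac{\eps^2\,T^\star(S,d,\lfloor bd\rfloor,\eps)}{d},\qquad
\Lambda^+(S,b)=\limsup_{d\to\infty}\limsup_{\eps\to0}\frac{\eps^2\,T^\star(S,d,\lfloor bd\rfloor,\eps)}{d}.
\]
When $S(0)\asymp I$ and $b\le1$, the max form predicts $\Lambda^\pm\asymp1$ and the product form
predicts $\Lambda^\pm\asymp1/b$.

\begin{theorem}[Max form versus product form]\label{thm:main}
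There are an absolute constant $C_0$ and an algorithm with the following property. Given a Turing
machine $\cM$ and an integer $\kappa\ge3$, it outputs a rational $c_\cM>0$, independent of $\kappa$,
and a finite list of noise models with $2I\preceq S(0)\preceq4I$ and
$\kappa^{-1}I\preceq S\preceq33\kappa^8I$. With $b=48\lceil\log_2\kappa\rceil/\kappa$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Every listed model has $\frac14\le\Lambda^-\le\Lambda^+\le C_0\kappa$.
\item If $\cM$ halts, some listed model has $\Lambda^+\le C_0$.
\item If $\cM$ does not halt, then for every listed model and all $d$ and $B$,
\[
\liminf_{\eps\to0}\eps^2\,T^\star(S,d,B,\eps)\ \ge\ \frac{c_\cM}{\ln^9\kappa}\cdot\frac{d^2}{B+d/\kappa}.
\]
In particular $\Lambda^-\ge c_\cM/(2b\ln^9\kappa)$.
\end{enumerate}
\end{theorem}

The upper bound in (a) is $O(b^{-1}\log\kappa)$. Section~\ref{sec:discussion} records what this
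logarithm means for the optimality of the exponent.

\begin{corollary}[No computable formula]\label{cor:main}
Fix rationals $\eta,b_0\in(0,1)$, and consider inputs $(S,b)$ with $2I\preceq S(0)\preceq4I$,
$b\le b_0$ and $b^{-1+\eta}>C_0$. Let $\Psi$ be a computable rational-valued function of the input.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item No algorithm distinguishes $\Lambda^+\le C_0$ from $\Lambda^-\ge b^{-1+\eta}$, even when promised
that one of them holds.
\item If $\Psi\le\Lambda^+$ on all inputs, then some input has $\Psi\le C_0$ and
$\Lambda^-\ge b^{-1+\eta}$.
\item If $\Psi\ge\Lambda^-$ on all inputs, then some input has $\Psi\ge b^{-1+\eta}$ and
$\Lambda^+\le C_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $C_0$ to be an integer. Given $\cM$, compute $\kappa$ such that $b\le b_0$ and
$c_\cM/(2b\ln^9\kappa)\ge b^{-1+\eta}>C_0$. If (i) failed, $\cM$ would run forever exactly when the
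algorithm reports the second case on the whole list. If (ii) failed, it would run forever exactly when
$\Psi>C_0$ on the whole list. If (iii) failed, it would run forever exactly when $\Psi\ge b^{-1+\eta}$
on the whole list. Each alternative makes non-halting recursively enumerable.
\end{proof}

\section{The Reduction}

\subsection{From a machine to a noise model}

For a finite two-player game, let $\cQ$ be the disjoint union of the two question sets and let $\cA$ be
the answer set. Two pairs $(y,a),(y',a')\in\cQ\times\cA$ \emph{conflict} if $y=y'$ and $a\ne a'$, or if
$y,y'$ are asked together with positive probability and these answers are rejected.

\begin{theorem}[\citealp{mip}]\label{thm:mip}
From a Turing machine $\cM$ one can compute a finite game with the following properties. If $\cM$
halts, there are projective measurements $(P_{ya})_{a\in\cA}$, $y\in\cQ$, on a finite-dimensional space
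such that $P_{ya}P_{y'a'}=0$ for all conflicting pairs. If $\cM$ does not halt, every
finite-dimensional entangled strategy wins with probability at most $\frac12$.
\end{theorem}

In the halting case \citet{mip} give a perfect finite-dimensional synchronous strategy. The form above
is the tracial description of such a strategy \citep{psstw}.

\paragraph{Types.} Let $\cH$ be the set of all maps $h:[\kappa]\to\cQ$. A \emph{type} is an element
$i=(q,(a_h)_{h\in\cH})$ of $\cI=[\kappa]\times\cA^\cH$, and $q$ is its \emph{group}. For
$j=(q',(a'_h))$, write $i\sim j$ if $(h(q),a_h)$ and $(h(q'),a'_h)$ conflict for no $h$. Within one
group, $i\sim j$ holds exactly when $i=j$.

Identify $\R^d$ with $\CC^\nu=\bigoplus_{i\in\cI}\CC^{\nu_i}$, where $\nu=d/2$, and let $E_i$ project
onto the coordinates of type $i$. The multiplicities $\nu_i\ge0$ are arbitrary for now.

\paragraph{Notches.} Choose distinct primes $p_i\ge9\kappa^4$, and put $p=\prod_ip_i$ and
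$z_i(t)=\exp(2\pi\sqrt{-1}\,t/p_i)$. For $t$ uniform in $\Z_p$, the $z_i(t)$ are independent uniform
roots of unity. Let $\cC$ be the space of functions $v:\Z_p\to\CC^\nu$ such that each $E_jv$ is a
linear combination, with vector coefficients, of the characters $z_i\bar z_j$ with $i\sim j$. It
contains the constants. The projection onto it is
\[
(\Pi_\cC v)(t)=\avg_{u\in\Z_p}\phi(t-u)v(u),\qquad \phi(t)=\sum_j\sum_{i\sim j}z_i(t)\bar z_j(t)E_j .
\]
For a vector- or matrix-valued function $v$ on $\Z_p$, we write $\bar v$ for its mean.

\paragraph{Noise.} Set
\[
L=\kappa^4,\quad s=\frac1{\kappa L^2},\quad j_0=24\kappa^{10},\quad \ell=2^{j_0},\quad k=\ell^\ell,\quad
m=kp,\quad n=4\kappa L|\cI|m .
\]
Define filters $(Hv)_t=\frac1n\sum_{u=t-n}^{t-1}\phi(t-u)v_u$ and
$(H_0v)_t=\frac1n\sum_{u=t-n}^{t-1}v_u$. With independent standard white noises $N,N',N''$ in $\R^d$,
let
\[
\xi^\st=L(I-H)N+H_0N'+\kappa^{-1/2}N''.
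\]
Since $p$ divides $n$, the periodic extension of any $v\in\cC$ satisfies
\begin{equation}\label{eq:notch}
H^*v=v,\qquad H_0^*v=\bar v .
\end{equation}
So the large term $L(I-H)N$ has no power at the frequencies of $\cC$.

We also need a block version. Cut time into blocks $[lm,(l+1)m)$. Define $H^\circ,H_0^\circ$ like
$H,H_0$, but summing over $u\in[lm-n,lm)$ when $t$ is in block $l$. Put
\[
\xi^\circ=L(I-H^\circ)N+H_0^\circ N'-\kappa^{-1/2}H^\circ N''.
\]
The operator $H^\circ$ is a blockwise projection followed by an average of block shifts, so
$\norm{H^\circ}_\op\le1$. In each complex coordinate, every row and column of $H-H^\circ$ and of
$H_0-H_0^\circ$ has at most $2m$ nonzero entries, each of modulus at most $|\cI|/n$. Both differences
therefore have operator norm at most $1/(2\kappa L)$. Applying
$\norm{a+a'}^2\le2\norm a^2+2\norm{a'}^2$ to the first two terms of $\xi^\circ$ gives
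\begin{equation}\label{eq:dom}
\Cov\xi^\circ\preceq2L^2(I-H)(I-H)^*+2H_0H_0^*+(\kappa^{-2}+\kappa^{-1})I\preceq2\Cov\xi^\st .
\end{equation}

The complex coordinates of $\xi^\st$ are independent and circularly symmetric. One of type $j$ has a
spectral density $s_j^\st$ that is a trigonometric polynomial with computable coefficients. We have
$s_j^\st(0)=1+1/\kappa$, and $1/\kappa\le s^\st_j\le11L^2$ because $\norm H_\op\le2$. Round the
coefficients of $\frac52s_j^\st$ to obtain a real trigonometric polynomial $s_j$ with Gaussian-rational
coefficients and $2s_j^\st\le s_j\le3s_j^\st$. \emph{The noise $\xi$ has independent circularly
symmetric coordinates, with density $s_j$ for type $j$.} It satisfies the spectral bounds of
Theorem~\ref{thm:main}, and $\Cov\xi\succeq\Cov\xi^\circ$ by \eqref{eq:dom}.

\paragraph{The list.} There is one model for each $w\in\{0,\dots,|\cI|\}^\cI$ with
$\sum_iw_i\ge\kappa|\cI|/2$. It has $w_i$ complex coordinates of type $i$.

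\subsection{From bits to projections}

\begin{lemma}[Dimension-free linearization]\label{lem:linear}
Let $s>0$, let $j_0\ge1$ be an integer, and put $\ell=2^{j_0}$, $k=\ell^\ell$. Let $N_1,\dots,N_k$ be
independent standard Gaussian vectors in $\R^d$. Suppose they are also conditionally independent given
a finite-valued $M$, and that $I(N_i;M)\le\beta$ for all $i$. Let $J$ be the Fisher matrix of the
conditional law of $k^{-1/2}\sum_iN_i+\sqrt s\,G$ given $M$, where $G$ is an independent standard
Gaussian vector. Then the expected number of eigenvalues of $J$ above $600$ is at most
$144\beta+24d/(sj_0)$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. For a family $\Pi=(\Pi_u)_{u\in\Z_p}$ of projections on
$\CC^\nu$, put $r(\Pi)=\avg_u\rank\Pi_u$ and
\begin{equation}\label{eq:Phi}
\Phi(\Pi)=\max_C\Big\{2\re\Tr\bar C-\norm{\bar C}^2-\frac1\kappa\avg_u\norm{\Pi_uC_u}^2
-\frac{L^2}{600}\avg_u\norm{(I-\Pi_u)C_u}^2\Big\}.
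\end{equation}
The maximum is over functions $C:\Z_p\to\CC^{\nu\times\nu}$ whose columns lie in $\cC$. The first two
terms show that $\Phi\le\nu$.

\begin{lemma}[Reduction to projections]\label{lem:reduction}
Suppose $\Phi(\Pi)\le a_0+a_1r(\Pi)$ for all $\Pi$, where $a_0>0$ and $a_1\ge0$. Then
\[
T^\star+2n\ \ge\ \frac{d^2}{8\eps^2\,\big(a_0+a_1(100B+d/\kappa)\big)} .
\]
\end{lemma}

\begin{proof}
In law, $\xi$ is $\xi^\circ$ plus an independent Gaussian process, which the public coin can supply. So
we may assume that the noise is $\xi^\circ$. For a block $l$ and $u\in\Z_p$, sum over the $k$ times
$t\equiv u\pmod p$ in that block to define
\[
Z_l(u)=k^{-1/2}\sum_t(N_t+\sqrt s\,N_t''),\qquad Z'_l(u)=k^{-1/2}\sum_tN'_t .
\]
Let $V_l=\theta+k^{-1/2}(\bar Z'_l-L\Pi_\cC Z_l)\in\cC$. For $t$ in block $l$,
\[
Y_t=LN_t+\frac mn\sum_{l'=l-n/m}^{l-1}V_{l'}(t\bmod p).
\]
Reveal $V_l$ to everyone at the end of block $l$, starting with $l=-n/m$. This can only increase the
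Fisher information. At most $(T+2n)/m$ blocks are involved. Messages outside rounds $1,\dots,T$ are
taken to be constant.

Condition on $U$ and on everything sent or revealed before block $l$. The messages $M$ of this block
come from a sequential protocol on the fresh vectors $N_t$, and their law does not depend on $\theta$.
Each value of $M$ corresponds to a product set, so the $N_t$ are independent given $M$. Also,
$I(N_t;M)=I(N_t;M_t\mid M_{<t})\le B\ln2$.

Let $J_u\preceq I/s$ be the Fisher matrix of $Z_l(u)$ given $M$. Let $\Pi_u$ project onto the complex
span of its eigenvectors with eigenvalue above $600$. Lemma~\ref{lem:linear} gives
$\E r(\Pi)\le100B+d/\kappa$, and by construction
\[
L^2J_u^{-1}\succeq\kappa^{-1}\Pi_u+\tfrac{L^2}{600}(I-\Pi_u).
\]
Given $M$, the variable $V_l$ is a location family in $\cC$ with a smooth positive density. Apply
\eqref{eq:zamir} and the identity
$\langle a,A^{-1}a\rangle=\max_v\{2\langle a,v\rangle-\langle v,Av\rangle\}$, with real inner products.
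The Fisher information of $V_l$ about $\theta$ in direction $e$ is then at most
\[
kp\,\max_{v\in\cC}\big\{2\langle e,\bar v\rangle-\norm{\bar v}^2
-L^2\avg_u\langle v(u),J_u^{-1}v(u)\rangle\big\}.
\]
Sum over a complex orthonormal basis and its multiple by $\sqrt{-1}$. This bounds the Fisher trace by
$2m\Phi(\Pi)$. By the chain rule, the whole experiment has Fisher trace at most
\[
\mathcal J=2(T+2n)\big(a_0+a_1(100B+d/\kappa)\big)
\]
at every $\theta$. The van Trees inequality with the product cosine prior on $[-\delta,\delta]^d$
\citep{gl} states that $\sup_\theta\E\norm{\hat x-\theta}^2\ge d^2/(\mathcal J+\pi^2d/\delta^2)$. The
left side is at most $2\eps^2$, and $\pi^2d/\delta^2=d^2/(4\eps^2)$. Hence
$\mathcal J\ge d^2/(4\eps^2)$.
\end{proof}

\section{The Product-Form Bound}

In this section $\cM$ does not halt. The notation $\lesssim$ hides constants that are computable from
$|\cQ|$ and $|\cA|$. They do not depend on $\kappa$ or on the multiplicities. We first restate the
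soundness of the game in a convenient form.

\begin{lemma}[No consistent ensembles]\label{lem:ens}
Let $\omega\succeq0$ have trace one. Let $\sA_{ya},\sB_{ya}\succeq0$ satisfy $\sB_{y'a'}\sA_{ya}=0$ for
all conflicting pairs. If every $\sA_y=\sum_a\sA_{ya}$ and every $\sB_y=\sum_a\sB_{ya}$ is within
$\zeta$ of $\omega$ in trace norm, then $\zeta\gtrsim1$.
\end{lemma}

\begin{proof}
Assume $\zeta\le1$, and let $R_{ya}$ project onto the range of $\sA_{ya}$. Since $R_{ya}\sB_{ya'}=0$
for $a'\ne a$,
\[
\Tr(R_{ya}\sB_{ya})=\Tr(R_{ya}\sB_y)\ge\Tr(R_{ya}\sA_y)-2\zeta\ge\Tr\sA_{ya}-2\zeta .
\]
Summing over $a$ gives $\sum_a\Tr((I-R_{ya})\sB_{ya})\lesssim\zeta$. By Cauchy--Schwarz,
$\norm{(I-R_{ya})\sB_{ya}}_1\lesssim\zeta^{1/2}$, and hence
$\norm{R_{ya}\omega-\sB_{ya}}_1\lesssim\zeta^{1/2}$. Taking adjoints gives
$\norm{[R_{ya},\omega]}_1\lesssim\zeta^{1/2}$. Now apply \eqref{eq:ps} to $\omega$ and its conjugate by
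$I-2R_{ya}$ to get $\norm{[R_{ya},\omega^{1/2}]}\lesssim\zeta^{1/4}$.

The polar decomposition of the block row $(\sA_{ya}^{1/2})_a$ gives
$\sA_{ya}^{1/2}=\sA_y^{1/2}K_{ya}$ with $\sum_aK_{ya}K_{ya}^*=I$. By \eqref{eq:ps},
$\norm{\sA_{ya}^{1/2}-\omega^{1/2}K_{ya}}\le\zeta^{1/2}$. Define $K'_{ya}$ from $\sB$ in the same way.

Let the players share a purification of $\omega$ and measure $(K_{ya}K_{ya}^*)_a$ and the transposes of
$(K'_{y'a'}K'^*_{y'a'})_{a'}$. They answer $(a,a')$ with probability
$\norm{K'^*_{y'a'}\omega^{1/2}K_{ya}}^2$. For a conflicting pair, with Frobenius errors
$\lesssim\zeta^{1/4}$,
\[
K'^*_{y'a'}\omega^{1/2}K_{ya}\approx K'^*_{y'a'}R_{ya}\omega^{1/2}K_{ya}
\approx K'^*_{y'a'}\omega^{1/2}R_{ya}K_{ya}\approx\sB_{y'a'}^{1/2}R_{ya}K_{ya}=0 .
\]
So the players lose with probability $\lesssim\zeta^{1/2}$. By Theorem~\ref{thm:mip} they lose with
probability at least $\frac12$.
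\end{proof}

Say that $G\in\CC^{\nu\times\nu}$ \emph{fits} if $E_jGE_i=0$ unless $i\sim j$. Put
$G_{\rm diag}=\sum_iE_iGE_i$. If $G$ fits, this is also its block diagonal with respect to groups. The
next lemma says that a fitting matrix of low approximate rank has a small diagonal.

\begin{lemma}[Rounding with polylogarithmic loss]\label{lem:sound}
Suppose $G$ fits, $\norm G^2\le\kappa d$, and $G$ is within $\tau$ in trace norm of a matrix of rank at
most $\rho$. Then
\[
|\Tr G|\le\mu+\sqrt{2\mu}\,\norm{G_{\rm diag}}\qquad\text{for some}\quad
0\le\mu\lesssim(\rho+\tau+d/\kappa)\ln^9\kappa .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: scaling.} Over positive definite $W,W'$ that are block diagonal with respect to groups,
minimize
\[
2\norm{W'^{1/2}GW^{1/2}}_1+\tfrac12\norm{\log W}^2+\tfrac12\norm{\log W'}^2 .
\]
A minimizer exists by coercivity. Put $\tG=W'^{1/2}GW^{1/2}$, $\mu=\norm\tG_1$, $\Xi=-\log W$ and
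$\Xi'=-\log W'$.

For block diagonal Hermitian $X,X'$, move along $W^{1/2}e^{2tX}W^{1/2}$ and
$W'^{1/2}e^{2tX'}W'^{1/2}$. The trace norm becomes $\norm{e^{tX'}\tG e^{tX}}_1$. It is smooth in $t$
because the rank is constant, and
\begin{equation}\label{eq:deriv}
\tfrac{d}{dt}\norm{e^{tX'}\tG e^{tX}}_1\big|_{t=0}=\Tr(|\tG|X)+\Tr(|\tG^*|X').
\end{equation}
The penalty has derivative $-2\Tr(\Xi X)-2\Tr(\Xi'X')$. Therefore $\Xi$ and $\Xi'$ are the block
diagonals of $|\tG|$ and $|\tG^*|$. In particular $W,W'\preceq I$ and $\Tr\Xi=\Tr\Xi'=\mu$.

Since $(1-e^{-x/2})^2\le x/2$ for $x\ge0$, we have $\norm{I-W^{1/2}W'^{1/2}}\le\sqrt{2\mu}$. The identity
$\Tr G=\Tr\tG+\Tr(G_{\rm diag}(I-W^{1/2}W'^{1/2}))$ now gives the stated bound on $|\Tr G|$.

It remains to bound $\mu$, which we may take to be positive. Put
\[
\lambda=5\ln\kappa,\qquad\gamma=\sqrt{\lambda\rho/\mu}+(\tau+d/\kappa)/\mu .
\]
It suffices to prove $\gamma\gtrsim\lambda^{-4}$, so assume $\gamma\le1$. For each group $q$,
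\[
\Xi_q^2\preceq(\tG^*\tG)_{qq}\preceq W_q^{1/2}(G^*G)_{qq}W_q^{1/2}.
\]
Thus $\Tr(\Xi^2e^\Xi)\le\kappa d$, and consequently
\begin{equation}\label{eq:tail}
\Tr\big(\Xi^2\mathbf 1\{\Xi>\lambda\}\big)\le d/\kappa^4,\qquad\norm\Xi^2\le2\lambda\mu .
\end{equation}
The same holds for $\Xi'$.

\emph{Step 2: choosing $h$.} A singular value decomposition gives square matrices $F,F'$ with
\[
\tG=F'^*F,\qquad FF^*=F'F'^*=\Sigma,\qquad F^*F=|\tG|,\qquad F'^*F'=|\tG^*|.
\]
Here $\Tr\Sigma=\mu$. Since $W,W'\preceq I$, the eigenvalues of $\Sigma$ beyond the largest $\rho$ sum
to at most $\tau$.

For $h\in\cH$, let $F_y,F'_y$ consist of the columns whose group lies in $h^{-1}(y)$. Take $h$ uniform,
and put $\Delta=F_yF_y^*-\Sigma/|\cQ|$. The values $h(q)$ are independent, so
$\E\norm\Delta^2\le\sum_q\norm{\Xi_q}^2\le2\lambda\mu$. The compression of $\Delta$ to the complement
of the top $\rho$ eigenvectors has expected trace norm at most $2\tau$. The remainder has rank at most
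$2\rho$ and Frobenius norm at most $\norm\Delta$. Hence $\E\norm\Delta_1\le2\gamma\mu$, and likewise
for $F'$. Fix an $h$ such that
\begin{equation}\label{eq:sample}
\norm{F_yF_y^*-\Sigma/|\cQ|}_1+\norm{F'_yF'^*_y-\Sigma/|\cQ|}_1\lesssim\gamma\mu\qquad\text{for all }y .
\end{equation}

Write the principal submatrix $\tG_y=F'^*_yF_y$ as $O|\tG_y|$ with $O$ unitary. We have
$\norm{\tG_y}_1\ge\Tr((F'_yF'^*_y)^{1/2}(F_yF_y^*)^{1/2})$, so \eqref{eq:ps} and \eqref{eq:sample} give
\[
\norm{F_y-F'_yO}^2=\norm{F_y}^2+\norm{F'_y}^2-2\norm{\tG_y}_1\lesssim\gamma\mu .
\]
Therefore $\Gamma=F_y^*F_y-|\tG_y|=(F_y-F'_yO)^*F_y$ satisfies
\begin{equation}\label{eq:Gamma}
\norm\Gamma_1\lesssim\sqrt\gamma\,\mu,\qquad\norm\Gamma\le2\norm\tG\le2\sqrt{\kappa d}.
\end{equation}
The same bounds hold for $\Gamma'=F'^*_yF'_y-|\tG_y^*|$.

\emph{Step 3: the scaling nearly respects the answers.} Fix $(y,a)$, and restrict $W,W',\Xi,\Xi'$ to
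the groups in $h^{-1}(y)$. Let $E_{ya}$ project onto the types in these groups with $a_h=a$, and put
$D=I-2E_{ya}$. Different answers to $y$ conflict, so $D$ commutes with the corresponding principal
submatrix of $G$. Define block diagonal Hermitian matrices $X,X'$ by
\[
e^{2X}=W^{-1/2}DWDW^{-1/2},\qquad e^{2X'}=W'^{-1/2}DW'DW'^{-1/2}.
\]
The function $t\mapsto\norm{e^{tX'}\tG_ye^{tX}}_1$ is convex, by the three-lines theorem. At $t=1$ the
weights have become $DWD$ and $DW'D$, so the values at $0$ and $1$ agree. Its derivative at $0$ is
therefore nonpositive. As in \eqref{eq:deriv}, this means
\[
\Tr(|\tG_y|X)+\Tr(|\tG_y^*|X')\le0 .
\]
Next, \eqref{eq:emi} with $A=e^\Xi$ and $A'=e^{2X}$ gives $\norm{\Xi-2X}\le\norm\Xi$. Equivalently,
$\norm X^2\le\Tr(\Xi X)=\Tr(F_y^*F_yX)$, and similarly for $X'$. Combining these inequalities,
\[
\norm X^2+\norm{X'}^2\le\Tr(\Gamma X)+\Tr(\Gamma'X').
\]

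We have $e^{2X}=\Theta\Theta^*$ for the involution $\Theta=W^{-1/2}DW^{1/2}$, so the spectrum of $X$ is
symmetric about zero. Also $e^{2X}\preceq e^\Xi$. By Weyl's monotonicity principle and
\eqref{eq:tail}, the part of $X$ with eigenvalues outside $[-\lambda,\lambda]$ has squared norm at most
$d/\kappa^4$. The same is true of $X'$. Using \eqref{eq:Gamma} and $d/\kappa\le\gamma\mu$, we get
\begin{equation}\label{eq:X}
\norm X^2+\norm{X'}^2\lesssim\lambda\sqrt\gamma\,\mu+d\kappa^{-3/2}\lesssim\lambda\sqrt\gamma\,\mu .
\end{equation}

\emph{Step 4: the ensembles.} Let $\Pi_{ya}$ and $\Pi'_{ya}$ project onto the ranges of
$W^{-1/2}E_{ya}$ and $W'^{-1/2}E_{ya}$. They are block diagonal with respect to groups. The range of
$\Pi_{ya}$ is the $(-1)$-eigenspace of $\Theta$. For $a'\ne a$, the range of $\Pi_{ya'}$ lies in the
$(+1)$-eigenspace.

A principal angle $\vartheta<\pi/2$ between these eigenspaces contributes singular values
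$\cot(\vartheta/2)^{\pm1}$ to $\Theta$. Since $\cos\vartheta=\tanh\ln\cot(\vartheta/2)$, it follows that
$\norm{\Pi_{ya}\Pi_{ya'}}\le\norm X$. The ranks of the $\Pi_{ya}$ add up to the dimension, so by
\eqref{eq:X} the matrix $\Upsilon=\sum_a\Pi_{ya}-I$ satisfies
\[
\norm\Upsilon^2=\sum_{a\ne a'}\norm{\Pi_{ya}\Pi_{ya'}}^2\lesssim\lambda\sqrt\gamma\,\mu .
\]
As $\Upsilon$ is block diagonal, \eqref{eq:tail} gives
$\norm{F_y\Upsilon F_y^*}_1\le\Tr(\Xi|\Upsilon|)\lesssim\lambda\gamma^{1/4}\mu$. The primed quantities
obey the same bounds. Now set
\[
\omega=\frac\Sigma\mu,\qquad\sA_{ya}=\frac{|\cQ|}\mu F_y\Pi_{ya}F_y^*,\qquad
\sB_{ya}=\frac{|\cQ|}\mu F'_y\Pi'_{ya}F'^*_y .
\]
For a conflicting pair $E_{y'a'}GE_{ya}=0$. Hence $\Pi'_{y'a'}F'^*_{y'}F_y\Pi_{ya}=0$, and so
$\sB_{y'a'}\sA_{ya}=0$. By \eqref{eq:sample}, Lemma~\ref{lem:ens} applies with
$\zeta\lesssim\lambda\gamma^{1/4}$. Therefore $\gamma\gtrsim\lambda^{-4}$.
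\end{proof}

\begin{lemma}[Multiplexing gains only a polylogarithm]\label{lem:phi}
For every $\Pi$, we have $\Phi(\Pi)\lesssim(r(\Pi)+d/\kappa)\ln^9\kappa$.
\end{lemma}

\begin{proof}
Let $C$ attain \eqref{eq:Phi}. Optimality under rescaling shows that $\re\Tr\bar C$ and the sum of the
three quadratic terms both equal $\Phi$, which is at most $d$. By the definition of $\cC$ there are
matrices $A_i$, with $E_jA_i=0$ unless $i\sim j$, such that
\[
\Big(\sum_jz_j(u)E_j\Big)C_u=A(z(u)),\qquad A(z):=\sum_iz_iA_i,\qquad\bar C=\sum_iE_iA_i .
\]
Thus $\sum_i\norm{A_i}^2=\avg_u\norm{C_u}^2\le\kappa d$. Moreover, $A(z(u))$ is approximated by
matrices of mean rank at most $r(\Pi)$, with mean squared error at most $600d/L^2$.

\emph{Passing to Gaussian coefficients.} Let $g_i$ be independent circular complex Gaussians with
$\E|g_i|^2=1$. Write
\[
g_i\mathbf 1\{|g_i|\le2\kappa^2\}=\kappa^2\big(e^{\sqrt{-1}(\arg g_i+\alpha_i)}+e^{\sqrt{-1}(\arg g_i-\alpha_i)}\big),
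\]
where $\alpha_i$ depends only on $|g_i|$. Round both phases to the nearest $p_i$-th root of unity. This
gives $g=\kappa^2(z'+z'')+e$, where $z'$ and $z''$ each have the law of $z(u)$. The $e_i$ are
independent, and they are centered by rotational symmetry. They satisfy
$\E|e_i|^2\le\kappa^{-4}+2(2\pi\kappa^2/p_i)^2\le2\kappa^{-4}$. So $A=A(g)$ is approximated by matrices
$A'$ of mean rank at most $2r(\Pi)$, with $\E\norm{A-A'}^2\lesssim d/\kappa^3$.

Put $R=(I+\kappa^2AA^*)^{-1}$, $K=(I+\kappa^2A^*A)^{-1}$ and $\rho_0=\Tr(I-K)=\Tr(I-R)$. Since
$\rho_0\le\rank A'+\kappa^2\norm{A-A'}^2$, we have $\E\rho_0\lesssim r(\Pi)+d/\kappa$. Also
$\rho_0=\kappa^2\sum_i\bar g_i\Tr(A_i^*AK)$ and $\partial_{g_i}(AK)=RA_iK$. Gaussian integration by
parts therefore gives
\begin{equation}\label{eq:ibp}
\E\sum_i\norm{R^{1/2}A_iK^{1/2}}^2=\kappa^{-2}\,\E\rho_0\le d/\kappa^2 .
\end{equation}

\emph{A fitting matrix.} Let $G=\sum_iA_iKE_i$. It fits, and $\norm G^2\le\kappa d$. Since
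$E_iGE_i=E_i\bar CKE_i$, we have $\norm{G_{\rm diag}}^2\le\Phi$ and
$|\Tr\bar C-\Tr G|\le\sqrt{\Phi\rho_0}$.

At most $2\rho_0$ eigenvalues of $R$ are below $\frac12$. So $G$ is within $\tau=2\sqrt d\,\norm{RG}$
in trace norm of a matrix of rank at most $2\rho_0$, and \eqref{eq:ibp} gives $\E\tau\le2d/\kappa$.
Lemma~\ref{lem:sound} yields $\Phi\le\mu+\sqrt{2\mu\Phi}+\sqrt{\Phi\rho_0}$. Hence
$\Phi\lesssim\mu+\rho_0\lesssim(\rho_0+\tau+d/\kappa)\ln^9\kappa$. Take the expectation over $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Insert Lemma~\ref{lem:phi} into Lemma~\ref{lem:reduction} and let $\eps\to0$. For the last assertion,
note that $\lfloor bd\rfloor+d/\kappa\le2bd$.
\end{proof}

\section{Achievability: The Max Form from a Perfect Strategy}

\begin{proposition}[Multiplexed quantization]\label{prop:upper}
Suppose there are isometries $O_i:\CC^{\nu_i}\to\CC^D$ with $\sum_iO_iO_i^*\preceq\kappa I$ and with
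$O_i^*O_j=0$ unless $i\sim j$. Then a non-interactive protocol with $24D\lceil\log_2\kappa\rceil$ bits
per round achieves
\[
\E\norm{\hat x-\theta}^2\le C_1d/T+10^{-6}\norm\theta^2
\]
whenever $\norm\theta^2\le1/\kappa$ and $T$ is a sufficiently large multiple of $p$. The constant $C_1$
is absolute.
\end{proposition}

\begin{proof}
Let $\mathsf O_t=\sum_jz_j(t)O_jE_j$. Then $\norm{\mathsf O_t}_\op^2\le\kappa$ and
$\frac1T\sum_t\mathsf O_t^*\mathsf O_t=I$. The encoder forms $X_t=\mathsf O_tY_t$. It clips each of the
$2D$ real coordinates to $[-\kappa^{10},\kappa^{10}]$ and rounds it, independently and without bias, to
an adjacent integer. This takes at most $12\lceil\log_2\kappa\rceil$ bits per coordinate. The decoder
applies $\mathsf D(X)=\frac1T\sum_t\mathsf O_t^*X_t$ to the rounded values. Note that
$\mathsf D\mathsf D^*=I/T$. There are three sources of error.

\emph{Noise.} The estimate $\mathsf D(X)$ is unbiased. Its error along a unit vector $e$ of type $i$ is
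$\frac1T\sum_t\re\langle v(t),\xi_t\rangle$, where $v(t)=\mathsf O_t^*\mathsf O_te$. Since
$E_jv=z_i\bar z_jO_j^*O_ie$, we have $v\in\cC$, $\bar v=e$ and $\norm{v(t)}^2\le\kappa$. By
\eqref{eq:notch} and $\Cov\xi\preceq3\Cov\xi^\st$, the variance is at most
\[
\frac3T\Big(\norm{\bar v}^2+\frac1\kappa\avg_t\norm{v(t)}^2+o(1)\Big)\le\frac{6+o(1)}T .
\]

\emph{Rounding.} These errors are conditionally independent and centered. They contribute at most
$d/(4T)$.

\emph{Clipping.} The Gaussian vector $X$ has covariance at most $33\kappa^9I$, and each real coordinate
has mean of modulus at most $1$. So each is clipped with probability at most $\pi_0=34\kappa^{-11}$.
The clipping residual $\psi$ is odd, and $\psi'$ is the indicator of clipping. By the Gaussian
Poincar\'e inequality, $\mathsf D\psi(X)$ has total variance at most $33\kappa^9\pi_0d/T=O(d/T)$.
Differentiating in the mean shows that $|\E\psi(X)|\le\pi_0|\E X|$ coordinatewise. The squared bias is
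therefore at most $\pi_0^2\norm\theta^2\le10^{-6}\norm\theta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
On the parameter cube $\norm\theta^2\le4\pi^2\eps^2$. So for small $\eps$,
Proposition~\ref{prop:upper} applies and its bias term is below $\eps^2$.

For (a), Lemma~\ref{lem:reduction} with $a_0=d/2$ and $a_1=0$ gives $\Lambda^-\ge\frac14$. For the
upper bound and large $d$, split the complex coordinates into $\kappa$ sets of size at most $2d/\kappa$.
Devote $T/\kappa$ rounds to each set, using Proposition~\ref{prop:upper} with isometries that have
orthogonal ranges. This takes at most $bd$ bits per round, and the total error is at most
$C_1\kappa d/T+\eps^2$.

For (b), take the measurements of Theorem~\ref{thm:mip}. For $i=(q,(a_h))$ put
$P_i=\bigotimes_{h\in\cH}P_{h(q),a_h}$, acting on a space of dimension $D_0$. Then $\sum_iP_i=\kappa I$,
and $P_iP_j=0$ unless $i\sim j$. The weights $w_i=\lfloor|\cI|\rank P_i/D_0\rfloor$ sum to at least
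$(\kappa-1)|\cI|$, so they define a listed model.

Consider $c\ge D_0$ copies of this model, so that $\nu_i=cw_i$. Replace each $P_i$ by the direct sum of
$\lceil c|\cI|/D_0\rceil$ copies of itself. Its rank is now at least $\nu_i$, and the ambient dimension
is $D\le2c|\cI|\le2d/\kappa$. Let $O_i$ be any isometry into the range of $P_i$.
Proposition~\ref{prop:upper} then uses at most $bd$ bits per round and has error at most
$C_1d/T+\eps^2$. Both claims follow with $C_0=\lceil C_1\rceil$.
\end{proof}

\begin{remark}[An explicit example]\label{rem:explicit}
Apply the construction to a game with one answer and no conflicts, with $\nu_i=1$. Then $d=2\kappa$,
and we may take $D=1$ and $O_i=1$. So $O(\log d)$ bits per round give $T^\star=O(d/\eps^2)$ as
$\eps\to0$, although $S(0)\succeq2I$. Substituting $S(0)$ for the variance in the product form
overestimates the cost by a factor $\Omega(d/\log d)$. This example does not use
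Theorem~\ref{thm:mip}.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Practical reading}
The long-run covariance $S(0)$ does not determine the cost of quantization. Other frequencies matter
because a time-varying projection moves them to frequency zero. By Corollary~\ref{cor:main}, a more
elaborate computable function of the spectrum, such as the value of a semidefinite program, cannot
repair this. A sharp computable rate that holds in all dimensions must restrict the noise class.

\subsection{Limitations}
\paragraph{(L1) Optimality is in the exponent.} The upper bound we prove for all listed models is
$\Lambda^+\le C_0\kappa$, that is, $O((d/\eps^2)(d/B)\log(d/B))$ rounds. The $O((d/\eps^2)(d/B))$ in
the abstract omits this logarithm and is proved only with it. This still shows that, on these
instances, the exponent $1-\eta$ cannot be replaced by any exponent above $1$.
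\paragraph{(L2) The noise.} Our models have independent complex coordinates with different spectra. We
make no claim about noise whose real coordinates are independent copies of one scalar process. The
spectral condition number is polynomial in $d/B$, but the correlation range is enormous.
\paragraph{(L3) The limits.} Undecidability concerns $\eps\to0$ followed by $d\to\infty$, for a fixed
model and rate. It is not a statement about one fixed dimension.
\paragraph{(L4) The encoder.} It sees the current gradient, the query, the transcript and the public
coin. It does not store earlier raw gradients.
\paragraph{(L5) Proved versus imported.} Theorem~\ref{thm:mip}, inequalities
\eqref{eq:zamir}--\eqref{eq:emi}, van Trees, and textbook Gaussian, matrix and entropy inequalities are
imported. The remaining steps are proved here.

\subsection{Open directions}
It would be useful to know whether the same gap holds for a single scalar spectrum, and whether the
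power $\ln^9\kappa$ can be removed. Another question is whether Lemma~\ref{lem:linear} holds with
polynomially many summands in $1/s$ and the inverse of the error fraction.

\appendix
\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We find a scale at which the score of the sum is nearly additive. At that scale, each direction of
large Fisher information lets one estimate $j_0$ different partial sums. The smoothed sum carries too
little information for this to happen in many directions.

\emph{Preliminaries.} Let $X$ be a sum of some of the $N_i$, with arbitrary signs, normalized to be
standard Gaussian. By the entropy power inequality, its conditional entropy given $M$ is at least the
average conditional entropy of those $N_i$. Hence $I(X;M)\le\beta$. For a projection $P=P(M)$, the
Donsker--Varadhan inequality with test functions $\pm\norm{PX}^2/10$ then gives
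\begin{equation}\label{eq:dv}
0.91\,\E\Tr P-10\beta\le\E\norm{PX}^2\le1.12\,\E\Tr P+10\beta .
\end{equation}
With linear test functions it gives the centroid bound used by \citet{kim}: for any side information
$\mathcal G$,
\begin{equation}\label{eq:centroid}
\E\norm{\E[X\mid\mathcal G]}^2\le2I(X;\mathcal G).
\end{equation}

\emph{Step 1: a stable level.} Place the $N_i$ at the leaves of an $\ell$-ary tree of depth $\ell$, and
give each leaf an independent standard Gaussian smoothing vector. For a node $v$, let $X_v$ and $G_v$
be the normalized sums of the $N_i$ and of the smoothing vectors below $v$. Put
$Z_v=X_v+\sqrt s\,G_v$. Its negative score given $M$ is $\rho_v=s^{-1/2}\E[G_v\mid Z_v,M]$, and its
Fisher matrix is $J_v=\E[\rho_v\rho_v^\top\mid M]\preceq I/s$.

Index the children of $v$ by $i\in[\ell]$, and put $\bar J_v=\avg_iJ_i$ and
$\bar\rho_v=\ell^{-1/2}\sum_i\rho_i$. Conditional independence gives the score identity
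$\rho_v=\E[\bar\rho_v\mid Z_v,M]$. Thus $J_v\preceq\bar J_v$ and
$\E\norm{\bar\rho_v-\rho_v}^2=\E\Tr(\bar J_v-J_v)$. The level averages of these differences telescope.
So we can fix a level at which
\begin{equation}\label{eq:level}
\avg_v\E\norm{\bar\rho_v-\rho_v}^2\le d/(s\ell).
\end{equation}

\emph{Step 2: the score is nearly linear in the smoothing.} Given $(M,X_i)$, expand $\rho_i$ in Hermite
polynomials of $G_i$:
\[
\rho_i=g_i+A_iG_i+(\text{terms of degree at least }2).
\]
Here $g_i$ and $A_i$ are functions of $(M,X_i)$. They satisfy $\E[g_i\mid M]=0$,
$\Cov(g_i\mid M)\preceq J_i$ and $\E[A_i\mid M]=\sqrt s\,J_i$.

Conditioning on $(M,X_1,\dots,X_\ell,G_v)$ replaces a term of degree $j$ in $G_i$ by $\ell^{-j/2}$ times
the same term in $G_v$. So the conditional expectation of $\bar\rho_v$ is
$\ell^{-1/2}\sum_ig_i+\sqrt s\,\bar J_vG_v$ plus a remainder. The remainder has mean square at most
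$\ell^{-2}\sum_i\E\norm{\rho_i}^2\le d/(s\ell)$. In degree one this uses the conditional independence
of the $A_i$, and in higher degrees it uses Cauchy--Schwarz. Since $\rho_v$ is measurable for this
conditioning, \eqref{eq:level} gives
\begin{equation}\label{eq:add}
\rho_v=\ell^{-1/2}\sum_ig_i+\sqrt s\,\bar J_vG_v+e_v,\qquad\avg_v\E\norm{e_v}^2\le\frac{4d}{s\ell}.
\end{equation}

\emph{Step 3: counting large eigenvalues.} Let $P=P_v$ be the spectral projection of $\bar J_v$ for
eigenvalues above $300$. Put $r_v=\E\Tr P$ and $K=P\bar J_v^{-1}$. By \eqref{eq:add},
\begin{equation}\label{eq:stat}
\sqrt\ell\,(PZ_v-K\rho_v)=\sum_i(PX_i-Kg_i)-\sqrt\ell\,Ke_v ,
\end{equation}
and the left side is a function of $(M,Z_v)$.

Order the children by an independent uniform permutation. Information quantities below are conditional
on this permutation, and expectations average over it. For $u\in\{1,2,4,\dots,\ell/2\}$ put
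\[
X^{(u)}=u^{-1/2}\sum_{u<i\le2u}X_i,\qquad\widetilde X^{(u)}=u^{-1/2}\sum_{i\le u}X_i,\qquad
\mathcal G_u=(M,(X_i)_{i>2u}).
\]
Subtract the terms with $i>2u$ from \eqref{eq:stat} and divide by $2\sqrt u$. This shows that
$(\mathcal G_u,Z_v)$ determines
\[
\widehat X=\tfrac12P\big(X^{(u)}+\widetilde X^{(u)}\big)-e',\qquad
e'=\frac1{2\sqrt u}\Big(K\sum_{i\le2u}g_i+\sqrt\ell\,Ke_v\Big).
\]
Averaging over the permutation gives
$\E\norm{K\sum_{i\le2u}g_i}^2\le2u\,\E\Tr(K\bar J_vK)\le2ur_v/300$. Hence
\[
\E\norm{e'}^2\le\frac{r_v}{300}+\frac{\ell\,\E\norm{e_v}^2}{2\cdot300^2\,u}.
\]
Apply \eqref{eq:dv} to $X^{(u)}$ and to $(X^{(u)}-\widetilde X^{(u)})/\sqrt2$, and use
$\norm{a+a'}^2\le\frac98\norm a^2+9\norm{a'}^2$. Since $\widehat X$ lies in the range of $P$,
\begin{align*}
\E\norm{\E[X^{(u)}\mid\mathcal G_u,Z_v]}^2
&\ge2\E\langle X^{(u)},\widehat X\rangle-\E\norm{\widehat X}^2
=\E\norm{PX^{(u)}}^2-\E\norm{PX^{(u)}-\widehat X}^2\\
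&\ge\frac{r_v}4-16\beta-\frac{\ell\,\E\norm{e_v}^2}{4u}.
\end{align*}
By \eqref{eq:centroid} and conditional independence, the left side is at most
$2\beta+2I((X_i)_{u<i\le2u};Z_v\mid\mathcal G_u)$. By the chain rule, these mutual informations sum
over the $j_0$ values of $u$ to at most
\[
I(X_1,\dots,X_\ell;Z_v\mid M)\le\tfrac d2\ln(1+1/s)\le d/(2s).
\]
Therefore $j_0(r_v/4-18\beta)\le d/s+\frac\ell2\E\norm{e_v}^2$. Averaging over $v$ and using
\eqref{eq:add} gives $\avg_vr_v\le72\beta+12d/(sj_0)$.

\emph{Step 4: returning to the root.} The smoothed sum at the root is the normalized sum of the $Z_v$
at the chosen level. By \eqref{eq:zamir},
\[
J^{-1}\succeq\avg_vJ_v^{-1}\succeq\avg_v\bar J_v^{-1}\succeq\tfrac1{300}\big(I-\avg_vP_v\big).
\]
The matrix $\avg_vP_v$ has at most $2\avg_v\Tr P_v$ eigenvalues above $\frac12$. So $J$ has at most
that many eigenvalues above $600$. Taking expectations completes the proof.
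\end{proof}

\end{document}
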